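# Budgeted Value Iteration under Transition Noise: A Tight Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted Value Iteration chooses the next budget before it sees the next state. We ask how the resulting loss grows with the transition noise. We allow any measurable state space and assume finitely many actions, one cost, rewards and costs in $[0,1]$, a cost-free action in every state, and budgets in $[0,H]$, where $H=1/(1-\gamma)$. Let $\sigma^2$ be the largest expected discounted sum of the one-step variances of the optimal reward–cost frontier, with deviations measured uniformly over budgets. We prove that $k$ exact iterations lose at most $24\sigma\sqrt{\ln(2+H/\sigma)}+\gamma^kH$. Up to a logarithm, disturbances of size $\Delta$ therefore cost $\Delta\sqrt H$ rather than $\Delta H$. The first term is tight up to a constant, logarithm included, for $2\le H/\sigma\le 2^{H/2}$. The same reward guarantee is achieved by a policy whose expected cost respects the budget under every transition kernel.

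## 1 Introduction

A Budgeted Markov Decision Process (BMDP) asks for one policy that maximises expected reward under any bound $\beta$ on expected cost. Boutilier and Lu (2016) solve finite BMDPs by assigning a separate budget to each possible next state. Carrara et al. (2019) reach continuous state spaces by making the next budget part of the action, so that a single number is handed to whichever state occurs.

This design has a price. Consider a car that may spend a limited expected time in the opposite lane. Ideally it would receive a larger allowance when the road turns out to be clear, and a smaller one otherwise. A budget chosen in advance cannot react in this way. Nothing is lost under deterministic dynamics, but continuous control problems typically have a little noise at each of many steps. The usual propagation argument adds the one-step errors, and its bound can diverge as the time step shrinks.

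**Do these errors really add up, or do they cancel as martingale increments do?** Cancellation is not automatic. The one-step loss is never negative, and the actions can reshape the whole reward–cost trade-off in response to the noise.

We answer the question for the exact operator, under the assumptions listed in the abstract. First, the errors add in quadrature, up to the square root of a logarithm (Theorem 1). No mixing, smoothness or convergence assumption is needed. Second, this logarithmic factor is necessary (Theorem 2). Third, the same rate is the worst-case price of a budget guarantee that does not depend on the transition model. The main tool is a smoothing of convex functions that is compatible with maximisation over actions. Proofs are in Appendix A.

## 2 Budgeted Dynamic Programming with Noise

**Setting.** The state space $\mathcal S$ is measurable, the action set $\mathcal A$ is finite, and $R_r,R_c:\mathcal S\times\mathcal A\to[0,1]$ are measurable. Let $\gamma\in(0,1)$, $H=1/(1-\gamma)$ and $\mathcal B=[0,H]$. Throughout, *every state has an action of zero cost*. Equivalently, every budget in $\mathcal B$ is feasible everywhere.

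We write $\mathbb E_{s'}$ for expectation over $s'\sim P(\cdot|s,a)$, and $G_r,G_c$ for the discounted returns. The *frontier* of a state $s$ is the function
$$V^*(s,\beta)=\sup\{\mathbb E^\pi_sG_r:\ \mathbb E^\pi_sG_c\le\beta\},$$
where $\pi$ ranges over all randomised, history-dependent policies.

**The operator.** Let $\mathcal Q$ be the set of functions $Q=(Q_r,Q_c):\mathcal S\times\mathcal A\times\mathcal B\to[0,H]^2$ that are measurable in $s$, continuous in the next budget $b$, and satisfy $\min_{a,b}Q_c(s,a,b)=0$. We omit the current budget from $Q$, since the output of the operator never depends on it.

At $(s,\beta)$, the greedy policy mixes pairs $(a,b)$. It maximises $\mathbb EQ_r$ subject to $\mathbb EQ_c\le\beta$, and breaks ties by minimising $\mathbb EQ_c$. Let $V^Q(s,\beta)\in\mathbb R^2$ be the resulting mean of $Q$. The operator of Carrara et al. (2019) is
$$\mathcal TQ(s,a,b)=\big(R_r(s,a),R_c(s,a)\big)+\gamma\,\mathbb E_{s'}V^Q(s',b).$$
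Budgeted Value Iteration computes $Q_{k+1}=\mathcal TQ_k$, by default from $Q_0=0$.

**Definition 1 (Frontier noise).** Write $\operatorname{osc}f=\sup f-\inf f$, and let
$$d(s',s'')=\operatorname{osc}_{\beta\in\mathcal B}\big[V^*(s',\beta)-V^*(s'',\beta)\big].$$
For independent $s',s''\sim P(\cdot|s,a)$, set
$$\Delta(s,a)^2=\mathbb E\,d(s',s'')^2,\qquad \sigma(s)^2=\sup_\pi\mathbb E^\pi_s\sum_{t\ge0}\gamma^{t+1}\Delta(s_t,a_t)^2 .$$

Thus $\sigma(s)\le\Delta_{\max}\sqrt H$, where $\Delta_{\max}=\sup_{s,a}\Delta(s,a)$. Only successors of the same state–action pair are compared, and vertical shifts of the frontier do not count.

The operator $\mathcal T$ is not a contraction, so we compare it with one that is. Let $\mathcal F$ be the set of functions $f:\mathcal S\times\mathcal B\to[0,H]$ that are measurable in $s$, and continuous, concave and nondecreasing in $\beta$. The *prepaid operator* charges the next budget in full, whether or not it is spent:
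$$\mathcal Lf=V_r^{Q^f},\qquad Q^f(s,a,b)=\big(R_r(s,a)+\gamma\,\mathbb E_{s'}f(s',b),\ R_c(s,a)+\gamma b\big).$$

**Proposition 1 (Prepaid value).** *The operator $\mathcal L$ has a unique fixed point $F\in\mathcal F$. Let $\pi_F$ be greedy for $Q^F$.*

1. *Under $P$, the policy $\pi_F$ earns $F(s,\beta)$. Its expected cost is at most $\beta$ however the successive states are generated from the past, even adversarially.*
2. *For every $Q_0\in\mathcal Q$, we have $F-\gamma^kH\le V_r^{Q_k}\le V^*+\gamma^kH$.*
3. *If $Q\in\mathcal Q$ is a fixed point of $\mathcal T$, its greedy policy has value $V^Q$.*

**Theorem 1 (Square-root law).** *Let $\varepsilon(s)=24\,\sigma(s)\sqrt{\ln(2+H/\sigma(s))}$, with $\varepsilon(s)=0$ when $\sigma(s)=0$. For all $(s,\beta)$,*
$$V^*(s,\beta)-F(s,\beta)\le\varepsilon(s).$$
*Consequently, for every $Q_0\in\mathcal Q$ and every $k$,*
$$V_r^{Q_k}(s,\beta)\ge V^*(s,\beta)-\varepsilon(s)-\gamma^kH.$$
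*The greedy policy of any fixed point in $\mathcal Q$ respects the budget and loses at most $\varepsilon(s)$.*

**Theorem 2 (Tightness).** *Suppose $2\le H/\bar\sigma\le2^{H/2}$. There is a finite two-action BMDP in the above setting, with $\Delta_{\max}\le\bar\sigma/\sqrt H$ and hence $\sigma\le\bar\sigma$, and a pair $(s_0,\beta)$ at which each of the following is at most*
$$V^*(s_0,\beta)-\frac{\bar\sigma}{128}\sqrt{\log_2(H/\bar\sigma)}:$$

1. *$V_r^Q(s_0,\beta)$, for every iterate $Q$ from $Q_0=0$ and every fixed point $Q\in\mathcal Q$;*
2. *the expected reward under $P$ of any policy whose expected cost is at most $\beta$ under every transition kernel.*

**Remark 1 (Noise threshold).** As $H\to\infty$, the worst-case loss $V^*-F$ over BMDPs with $\Delta_{\max}\le\Delta$ is $o(H)$ exactly when $\Delta=o(\sqrt H)$. Adding the one-step errors would require $\Delta=o(1)$.

**Remark 2 (Exact optimality).** On the instances of Theorem 2, no fixed point in $\mathcal Q$ has value $V^*$. The optimality statements of Carrara et al. (2019) therefore need qualifying under random transitions, and Theorem 1 is a quantitative replacement.

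## 3 A Smooth Surrogate of the Value

### 3.1 Intuition

We work with the Lagrangian values
$$W_s(\mu)=\sup_\pi\mathbb E_s^\pi[G_r-\mu G_c],\qquad\mu\ge0.$$
An agent who sees the next state can give every successor the budget at which its frontier has slope $\mu$. An agent who commits gives all successors the same budget, so the slope becomes random. We therefore need to compare $W_{s'}$ with its mean at *different* multipliers.

For a convex $w$ with subgradient $g$ at $\mu$, and a perturbation $\xi$, the immediate comparison is
$$(w+\xi)(\mu')\ge w(\mu)+g(\mu'-\mu)+\xi(\mu)-\operatorname{osc}\xi .$$
Its error is of first order, which leads to a loss of order $H\Delta_{\max}$.

We want a surrogate of $w$ whose error is of second order. Ordinary averaging is unsuitable, because an average of maxima exceeds the maximum of the averages. We instead use linear functionals with a *single* positive weight. These pass through a maximum over actions: take the action that is optimal at the positively weighted point.

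### 3.2 How to smooth a convex function

Fix $\delta,\Lambda>0$ and let $J=[0,\Lambda]$. In this section, $w$ is a continuous convex function on $J$.

**Definition 2 (Probes).** A *probe* is a pair $I=(\lambda,\eta)$ with $\eta>0$ and $[\lambda-\eta,\lambda+\eta]\subset J$. It *covers* $\mu\in J$ if $z=(\mu-\lambda)/(14\eta)$ lies in $[-1,1]$. In that case, set
$$\ell_I(w,\mu)=15\,w(\lambda)-7(1+z)\,w(\lambda-\eta)-7(1-z)\,w(\lambda+\eta),$$
$$\kappa_I(\mu)=\ln\frac{2\eta}{\Lambda}+\frac{z^2-1}{4}\ \le 0 .$$
The surrogate of $w$ is
$$\mathcal Rw(\mu)=\max_{I\text{ covering }\mu}\big\{\ell_I(w,\mu)+\delta\,\kappa_I(\mu)\big\}.$$

The term in $z^2$ supplies curvature. The logarithm rewards wide probes, which keeps $\mu$ away from the edge of the covered range.

**Proposition 2 (Interior optimality).** *The maximum is attained, and $\mathcal Rw\le w$. Every maximising probe has $|z|<1$.*

**Proposition 3 (Second-order stability).** *For every $w$ and $\mu\in J$, there are a slope $g$ and a probe $I$ with the following property. Whenever $w+\xi$ is continuous and convex, and for all $\mu'\in J$,*
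$$\mathcal R(w+\xi)(\mu')\ \ge\ \mathcal Rw(\mu)+g(\mu'-\mu)+\ell_I(\xi,\mu)-\frac{49}{\delta}(\operatorname{osc}\xi)^2 .$$

The term $\ell_I(\xi,\mu)$ is linear in the noise and averages to zero. The quadratic terms sum to $49\sigma^2/\delta$, while replacing $W$ by its surrogate costs $O(\delta\ln(H/\delta))$, only once. Balancing the two gives Theorem 1.

## 4 Applications

**Corollary 1 (Small time steps).** *Let $\mathcal S=\mathbb R^D$ and $\gamma=1-h$. Suppose that every transition satisfies $\mathbb E\|s'-\mathbb Es'\|^2\le\nu^2h$, and that $hV^*(\cdot,\beta)$ is $K$-Lipschitz for every $\beta$. Then*
$$h\,(V^*-F)\le68\,K\nu\sqrt{\ln\big(2+1/(K\nu)\big)} .$$

This bound does not depend on the time step $h$, whereas adding the one-step errors gives order $K\nu/\sqrt h$.

For an example, take $s'=s+hf(s,a)+\nu\sqrt h\,Z$ with independent noise satisfying $\mathbb E\|Z\|^2\le1$. Suppose $f$ is $\alpha$-Lipschitz in $s$ with $\alpha<1$, the reward is 1-Lipschitz in $s$, and the cost depends only on the action. Then $K=1/(1-\alpha)$ works: replay the same actions under the same noise, and use $\gamma(1+\alpha h)\le1-(1-\alpha)h$.

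**Corollary 2 (Online allocation with dependent arrivals).** *Suppose that transitions do not depend on actions, and that each decision may be split fractionally among the actions, with rewards and costs averaged accordingly. Some online rule spends at most $\beta$ on every state sequence and earns at least $V^*(s,\beta)-\varepsilon(s)$ in expectation.*

The state may contain the whole history, so the arrivals can be arbitrarily dependent.

## 5 Discussion

The closest work is Carrara et al. (2019), who introduce $\mathcal T$, show that it is not a contraction, and report convergence in experiments. They give no bound in terms of noise. Boutilier and Lu (2016) avoid the loss with successor-dependent budgets in finite models. Brahmanage and Kumar (2026) update the budget using the observed successor. They prove feasibility and note that their rule may exclude feasible policies. Sootla et al. (2022) track the remaining budget to enforce almost-sure constraints.

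Square-root gaps between hard and expected constraints are classical in revenue management with independent demand (Gallego and van Ryzin, 1994; Bumpensanti and Wang, 2020). Balseiro, Lu and Mirrokni (2023) also treat ergodic arrivals. For weakly communicating constrained MDPs, Yu, Bae and Lee (2026) use a Huber potential to obtain $\tilde O(\sqrt T)$ regret and violation, with constants involving bias spans and a Slater margin. Those works also address learning or several resources, which we do not. For planning with one budget, Theorem 1 allows no violation and needs no recurrence, span bound or margin. To our knowledge, both this bound and the necessity of its logarithm are new.

Several ideas are borrowed. Lagrangian duality for constrained MDPs is standard (Altman, 1999). The quantity $\Delta$ is a uniform-in-budget analogue of the distribution-norm of Maillard, Mann and Mannor (2014). Proving a martingale inequality through a special function with a one-step property is Burkholder's method (Burkholder, 1984; Foster, Rakhlin and Sridharan, 2018). The random multiplier behind the lower bound is in the spirit of Rockafellar and Wets (1976). The probe construction appears to be new.

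## 6 Conclusion

With one cost and a cost-free action in every state, choosing the budget one step early has a worst-case price of order $\sigma\sqrt{\log(H/\sigma)}$, over the range of Theorem 2. We have not optimised the constants, and we do not treat sampling error or function approximation. The case of several budgets remains open, since the proof of Proposition 2 is one-dimensional.

## Appendix A Proofs of the Main Results

### A.1 Preliminaries

**Duality.** Each $W_s$ is convex, nonincreasing, $H$-Lipschitz and $[0,H]$-valued. It satisfies the ordinary Bellman equation
$$W_s(\mu)=\max_a\{R_r(s,a)-\mu R_c(s,a)+\gamma\,\mathbb E_{s'}W_{s'}(\mu)\}.$$

The frontier is nondecreasing, and it is concave because policies can be mixed. It is also continuous at $0$. Indeed, letting $\mu\to\infty$ in the Bellman equation shows that $W_s(\mu)$ decreases to the optimal value using only cost-free actions, while $V^*(s,\beta)\le W_s(\mu)+\mu\beta$. Conjugate duality now gives
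$$W_s(\mu)=\max_{\beta\in\mathcal B}[V^*(s,\beta)-\mu\beta],\qquad V^*(s,\beta)=\inf_{\mu\ge0}[W_s(\mu)+\mu\beta].\tag{1}$$

Both transforms are monotone and commute with adding constants. Hence
$$\operatorname{osc}(W_{s'}-W_{s''})=d(s',s'').\tag{2}$$
By continuity, the suprema and infima may be taken over countable sets, so $V^*$ and $d$ are measurable. The Bellman equation for $\sigma^2$ gives, for every $a$,
$$\sigma(s)^2\ge\gamma\big(\Delta(s,a)^2+\mathbb E_{s'}\sigma(s')^2\big).\tag{3}$$

**The greedy value.** For $Q\in\mathcal Q$, the convex hull of $Q(s,\cdot,\cdot)$ is compact and contains a point of cost zero. So $V_r^Q(s,\cdot)$ is continuous, concave and nondecreasing. Let $u^Q(s)$ be the least cost among the maximisers of $Q_r(s,\cdot,\cdot)$. Concavity makes $V_r^Q(s,\cdot)$ strictly increasing on $[0,u^Q(s)]$, whence
$$V_c^Q(s,\beta)=\min\{\beta,u^Q(s)\}.\tag{4}$$

Mixtures of two pairs $(a,b)$ suffice. They form a compact metric space, on which the objectives and the constraint are continuous. The measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19) therefore provides a measurable greedy policy. It follows that $\mathcal T\mathcal Q\subset\mathcal Q$ and $\mathcal L\mathcal F\subset\mathcal F$.

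### A.2 Proof of Proposition 1

The feasible mixtures defining $\mathcal Lf$ do not depend on $f$. Thus $\mathcal L$ is monotone and is a $\gamma$-contraction on the complete space $\mathcal F$.

*Item 1.* The function $F$ solves the policy evaluation equation of $\pi_F$, so it is the expected reward of $\pi_F$. Conditionally on the past up to $(s_t,\beta_t)$, the policy satisfies
$$\mathbb E[R_c(s_t,a_t)+\gamma\beta_{t+1}]\le\beta_t.$$
Multiplying by $\gamma^t$ and summing gives $\mathbb EG_c\le\beta_0$. This step does not use $P$.

*Item 2.* Let $f=V_r^Q$. The functions $\mathcal TQ$ and $Q^f$ have the same reward component, and $(\mathcal TQ)_c\le Q^f_c$ by (4). So $V_r^{\mathcal TQ}\ge\mathcal LV_r^Q$, and
$$V_r^{Q_k}\ge\mathcal L^kV_r^{Q_0}\ge F-\gamma^kH.$$
For the upper bound, induction with the Bellman equation gives $(Q_{k,r}-\mu Q_{k,c})(s,a,b)\le W_s(\mu)+\gamma^kH$. Average over the greedy mixture and apply (1).

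*Item 3.* A fixed point solves the evaluation equation of its own greedy policy, and that equation has a unique bounded solution. ∎

### A.3 Proof of Proposition 2

Let $I$ cover $\mu$. We have
$$15\lambda=\mu+7(1+z)(\lambda-\eta)+7(1-z)(\lambda+\eta),$$
and the weights on the right are nonnegative and sum to $15$. So $\ell_I(w,\mu)=w(\mu)$ for affine $w$, and $\ell_I(w,\mu)\le w(\mu)$ for convex $w$. Hence $\mathcal Rw\le w$.

The probe $(\Lambda/2,\Lambda/2)$ covers every point, and the score $\ell_I+\delta\kappa_I$ tends to $-\infty$ as $\eta\to0$. The maximum is therefore attained, by compactness.

Suppose $I$ has $z=1$; the case $z=-1$ is symmetric. Affine changes of variable and subtraction of an affine function from $w$ preserve differences of scores. We may thus assume
$$\lambda=0,\qquad\eta=1,\qquad\mu=14,\qquad w(-1)=w(0)=0.$$
Then $\ell_I(w,\mu)=0$, and $w$ is nonnegative and nondecreasing on $[0,14]$.

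Consider $I_1=(2,2)$ and $I_2=(14/3,2/3)$. Their intervals lie between $\lambda$ and $\mu$, so they are probes. They cover $\mu$, with $z_1=3/7$ and $z_2=1$. Put $D=(w(4)-w(2))/2\ge0$. Then
$$\ell_{I_1}(w,\mu)=15w(2)-4w(4)=11w(2)-8D\ge-8D,$$
$$\ell_{I_2}(w,\mu)=w(14/3)+14\big(w(14/3)-w(4)\big)\ge\tfrac{28}{3}D,$$
where the last step uses convexity. Moreover,
$$\kappa_{I_1}+\kappa_{I_2}-2\kappa_I=\ln\tfrac43-\tfrac{10}{49}>0 .$$
The average score of $I_1$ and $I_2$ exceeds that of $I$, so $I$ is not a maximiser. ∎

### A.4 Proof of Proposition 3

Let $\omega=\operatorname{osc}\xi$. For $\tau\in[0,1]$ the function $w+\tau\xi$ is convex. We show that
$$\Psi(\mu,\tau)=\mathcal R(w+\tau\xi)(\mu)+49\,\omega^2\tau^2/\delta$$
is jointly convex on $J\times[0,1]$.

As in A.3, the maximum may be restricted to probes with $\eta\ge\eta_0$, for some $\eta_0>0$ independent of $(\mu,\tau)$. Compactness then makes $\Psi$ upper semicontinuous.

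Fix a point $(\mu_0,\tau_0)$ and a maximising probe $I$ there. By Proposition 2, $I$ covers a neighbourhood of $\mu_0$ in $J$. Therefore
$$\psi(\mu,\tau)=\ell_I(w+\tau\xi,\mu)+\delta\kappa_I(\mu)+49\,\omega^2\tau^2/\delta$$
lies below $\Psi$ near that point, with equality at the point. It is a quadratic polynomial in $(z,\tau)$, whose degree-two part is
$$\frac\delta4z^2+7\big[\xi(\lambda+\eta)-\xi(\lambda-\eta)\big]z\tau+\frac{49\omega^2}{\delta}\tau^2\ \ge\ \Big(\frac{\sqrt\delta\,|z|}{2}-\frac{7\omega|\tau|}{\sqrt\delta}\Big)^2\ge0 .$$
So $\Psi$ is touched from below, locally at every point, by a convex function.

Restrict $\Psi$ to a segment and subtract its chord. If the difference had a positive maximum, it would have a leftmost maximiser, interior to the segment. The touching convex function, minus the chord, would have a local maximum there and hence be locally constant. The difference itself would then be locally constant, contradicting the choice of the leftmost maximiser. Thus $\Psi$ is convex.

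Now take the point $(\mu,0)$. Its maximising probe $I$ can be chosen independently of $\xi$, and so can $g=\partial_\mu\psi(\mu,0)$. Also $\partial_\tau\psi(\mu,0)=\ell_I(\xi,\mu)$. The tangent plane of $\psi$ supports $\Psi$ locally, hence globally by convexity. Evaluating it at $(\mu',1)$ proves the claim. ∎

### A.5 Proof of Theorem 1

Let $U_s(\mu)=\max_{\beta\in\mathcal B}[F(s,\beta)-\mu\beta]\ge0$. By conjugate duality,
$$F(s,\min\{b,H\})=\inf_{\mu\ge0}[U_s(\mu)+\mu b]\qquad(b\ge0).\tag{5}$$
The pair $(a,b)$ is feasible for $\mathcal L$ at the budget $R_c(s,a)+\gamma b\in\mathcal B$. So, for every $(a,b)\in\mathcal A\times\mathcal B$,
$$U_s(\mu)\ge R_r(s,a)-\mu R_c(s,a)+\gamma\big(\mathbb E_{s'}F(s',b)-\mu b\big).\tag{6}$$

Fix $\delta$ and $\Lambda$. Let $\theta$ be the least nonnegative number such that
$$U_s(\mu)\ge\mathcal RW_s(\mu)-\frac{H\mu}{\Lambda}-\frac{49\sigma(s)^2}{\delta}-\theta\qquad\text{for all }s\in\mathcal S,\ \mu\in J.\tag{7}$$
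We have $\theta\le H$, since $U_s\ge0$ and $\mathcal RW_s\le H$. Steps 1 to 3 show that $\theta=0$. Fix $s$ and $\mu\in J$.

**Step 1: choosing the action.** Let $I_0=(\lambda,\eta)$ attain $\mathcal RW_s(\mu)$. Let $a$ attain the Bellman maximum for $W_s(\lambda)$, and put $\bar W=\mathbb E_{s'}W_{s'}$.

The function $x\mapsto R_r(s,a)-xR_c(s,a)+\gamma\bar W(x)$ lies below $W_s$ and equals it at $\lambda$. The other two weights of $\ell_{I_0}$ are nonpositive, and $\ell_{I_0}$ reproduces affine functions. Hence
$$\ell_{I_0}(W_s,\mu)\le R_r(s,a)-\mu R_c(s,a)+\gamma\,\ell_{I_0}(\bar W,\mu).$$
Since $\kappa_{I_0}\le0$, we have $\kappa_{I_0}\le\gamma\kappa_{I_0}$. Therefore
$$\mathcal RW_s(\mu)\le R_r(s,a)-\mu R_c(s,a)+\gamma\,\mathcal R\bar W(\mu).\tag{8}$$

**Step 2: choosing one budget for all successors.** Take $g$ and $I$ from Proposition 3 applied to $(\bar W,\mu)$. Put $\xi_{s'}=W_{s'}-\bar W$, and define the affine functions
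$$\phi_{s'}(x)=\mathcal R\bar W(\mu)+g(x-\mu)+\ell_I(\xi_{s'},\mu)-\frac{49}{\delta}\big[(\operatorname{osc}\xi_{s'})^2+\sigma(s')^2\big]-\frac{Hx}{\Lambda}-\theta .$$
Proposition 3 and (7) give $\phi_{s'}\le U_{s'}$ on $J$. Proposition 3 also gives
$$\phi_{s'}(\Lambda)\le\mathcal RW_{s'}(\Lambda)-H\le0.$$

All these functions have the same slope $-b_0$, where $b_0=H/\Lambda-g$. Let $b$ be the projection of $b_0$ onto $\mathcal B$. We claim that
$$F(s',b)-\mu b\ge\phi_{s'}(\mu)\qquad\text{for every }s'.\tag{9}$$

- If $b_0<0$, then $b=0$ and $\phi_{s'}(\mu)\le\phi_{s'}(\Lambda)\le0\le F(s',0)$.
- If $b_0\ge0$, then $\phi_{s'}\le0\le U_{s'}$ beyond $\Lambda$, so $\phi_{s'}\le U_{s'}$ on all of $[0,\infty)$. By (5), $F(s',b)\ge\phi_{s'}(0)$. Since $b\le b_0$, (9) follows.

**Step 3: averaging.** By linearity, $\mathbb E_{s'}\ell_I(\xi_{s'},\mu)=0$. By (2) and Jensen's inequality, $\mathbb E_{s'}(\operatorname{osc}\xi_{s'})^2\le\Delta(s,a)^2$. Insert the average of (9) into (6), then use (3) and (8):
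$$U_s(\mu)\ge\mathcal RW_s(\mu)-\gamma\frac{H\mu}{\Lambda}-\frac{49\sigma(s)^2}{\delta}-\gamma\theta .$$
So (7) holds with $\gamma\theta$ in place of $\theta$, which forces $\theta=0$.

**Step 4: removing the surrogate.** Given $\mu>0$ and $0<\delta\le H/2$, choose
$$\Lambda=\frac{\mu H}{\delta},\qquad\eta=\frac{\mu\delta}{14H},\qquad\lambda=\mu+14\eta .$$
Then $0\le\lambda-\eta$ and $\lambda+\eta\le2\mu\le\Lambda$. So $I=(\lambda,\eta)$ is a probe, and it covers $\mu$ with $z=-1$.

Since $W_s$ is convex and $[0,H]$-valued, its slopes to the right of $\mu$ are at least $-H/\mu$. As it is also nonincreasing,
$$\ell_I(W_s,\mu)=15W_s(\lambda)-14W_s(\lambda+\eta)\ge W_s(\lambda)\ge W_s(\mu)-\delta .$$
Moreover $\kappa_I(\mu)=-\ln(7H^2/\delta^2)$ and $H\mu/\Lambda=\delta$. Using (7) and $7e^2<64$, we get
$$W_s(\mu)-U_s(\mu)\le2\delta\ln\frac{8H}{\delta}+\frac{49\sigma(s)^2}{\delta}.$$
The right side does not depend on $\mu$. By (1) and (5), it also bounds $V^*(s,\beta)-F(s,\beta)$.

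Write $\sigma=\sigma(s)$. If $\sigma=0$, let $\delta\to0$. Otherwise put $x=\ln(2+H/\sigma)$. We may assume $24\sigma\sqrt x<H$, as the claim is trivial otherwise. Then $H/\sigma>19$, so $x>3$.

Take $\delta=5\sigma/\sqrt x\le H/2$. We have $\ln(8H/\delta)\le x+\ln(1.6\sqrt x)\le1.4x$, so the bound is at most $(14+9.8)\sigma\sqrt x$. The remaining assertions follow from Proposition 1. ∎

### A.6 Proof of Theorem 2

The agent sells lots of halving size at a martingale price whose step size doubles from one lot to the next. An agent who cannot adapt its budget gains nothing from the price movements.

**Construction.** Set
$$\Delta=\frac{\bar\sigma}{\sqrt H},\quad N=\Big\lfloor\log_2\frac H{\bar\sigma}\Big\rfloor,\quad m=\Big\lfloor\sqrt{\frac H{2N}}\Big\rfloor,\quad n=m^2,\quad\zeta=\frac{\Delta}{2H}.$$
The hypothesis gives $1\le N\le H/2$. So $m\ge1$ and $\gamma^{Nn}\ge1-Nn/H\ge1/2$.

The price starts at $p_0=1$. For $j=1,\dots,N$, stage $j$ consists of the $n$ transitions from time $(j-1)n$ to time $jn$. During this stage, a fresh simple symmetric random walk starts at $0$ and is stopped on reaching $\pm m$. The price moves by $2^j\zeta$ times the increments of the walk. After time $Nn$ it is constant. The price is a martingale, and it stays in $(0,2)$ because $m\zeta2^{N+1}\le1$.

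The agent has an income $y$, initially $0$. The action *wait* is free and leaves $y$ unchanged. At time $jn$, for $1\le j\le N$, the action *sell* costs $q_j=2^{-j-1}$ and raises $y$ permanently by $q_jp_{jn}$. At other times the two actions coincide. The reward at each step is the income after the action, which is less than $1$.

The state records the time (capped at $Nn+1$), the price, the position of the walk and the income. Finitely many states are reachable. Sales do not interact, so at a state with time $t$ and income $y$,
$$W_s(\mu)=Hy+\sum_{j:\,jn\ge t}\gamma^{jn-t}q_j\,\mathbb E_s(Hp_{jn}-\mu)^+ .\tag{10}$$

**The noise is small.** Let $s^+$ and $s^-$ be the two successors of a state–action pair during stage $j$. They have the same income, and their prices differ by $2^{j+1}\zeta$. Drive both futures with the same coin flips. The stopped walks stay ordered, so the prices stay ordered, and their expected difference remains $2^{j+1}\zeta$. By (10),
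$$0\le W_{s^+}-W_{s^-}\le H\,2^{j+1}\zeta\sum_{i\ge j}q_i\le2H\zeta=\Delta .$$
By (2), $\Delta_{\max}\le\Delta$.

**The optimum is large.** Let $X$ be the final position of a stopped walk, and $\tau$ its hitting time of $\pm m$. Then
$$\mathbb EX^2=\mathbb E\min\{\tau,n\}\ge n\,\mathbb P(\tau>n),\qquad\mathbb EX^2\ge n\,\mathbb P(\tau\le n).$$
Thus $\mathbb EX^2\ge n/2$, and by symmetry $\mathbb EX^+\ge\mathbb EX^2/(2m)\ge m/4$.

The earlier stages are independent of stage $j$ and centred, so Jensen's inequality gives $\mathbb E(p_{jn}-1)^+\ge2^j\zeta m/4$. We also have $m\ge\frac12\sqrt{H/(2N)}$ and $N\ge\frac12\log_2(H/\bar\sigma)$. Therefore
$$W_{s_0}(H)\ge\frac H2\sum_{j=1}^Nq_j\,2^j\zeta\,\frac m4=\frac{\Delta mN}{32}\ge\frac{\bar\sigma}{128}\sqrt{\log_2(H/\bar\sigma)} .$$
By (1), some $\beta$ satisfies $V^*(s_0,\beta)=H\beta+W_{s_0}(H)$. It remains to bound the quantities in items 1 and 2 by $H\beta$.

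**Item 1.** Let $Q$ be an iterate from $0$ or a fixed point. We first show that $u^Q$ depends only on time.

Put $M^Q(s)=\max_{a,b}Q_r(s,a,b)=V_r^Q(s,H)$. Then
$$M^{\mathcal TQ}(s)=\max_a[R_r(s,a)+\gamma\,\mathbb E_{s'}M^Q(s')].$$
So $M^Q$ is the unconstrained optimal value, over a finite or infinite horizon, and it is nondecreasing in income. Selling is therefore strictly better whenever a lot is on offer.

A maximiser $(a,b)$ of $(\mathcal TQ)_r(s,\cdot,\cdot)$ must also satisfy $b\ge u^Q(s')$ at every successor. By (4),
$$u^{\mathcal TQ}(s)=R_c(s,\text{sell})+\gamma\,\mathbb E_{s'}u^Q(s').$$
The first term depends only on time. Hence so does $u^Q$: by induction for iterates, and by uniqueness of the bounded solution for fixed points. Consequently $V_c^Q(s',b)$ is the same at all successors of a given state–action pair.

Let $\theta^Q=\max_{s,a,b}[Q_r-HpQ_c-Hy]$, where $p$ and $y$ are the price and income in $s$. After action $a$, the income is $y'=y+pR_c(s,a)$, and this is also the reward. Since $V_c^Q(s',b)$ is not random and $\mathbb Ep'=p$,
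$$\begin{aligned}(\mathcal TQ)_r-Hp(\mathcal TQ)_c&=y'-HpR_c(s,a)+\gamma\,\mathbb E_{s'}\big[V_r^Q(s',b)-Hp'V_c^Q(s',b)\big]\\&\le y'-HpR_c(s,a)+\gamma(Hy'+\theta^Q)\\&=Hy+\gamma\theta^Q,\end{aligned}$$
using $1+\gamma H=H$. Thus $\theta^{\mathcal TQ}\le\gamma\theta^Q$, and $\theta^Q\le0$ both for iterates from $0$ and for fixed points. At $s_0$ this gives $V_r^Q\le HV_c^Q\le H\beta$.

**Item 2.** Time is part of the state, so each price path is forced by some deterministic kernel. Price moves are independent of the actions. The policy therefore satisfies $\mathbb E[G_c\mid\text{price path}]\le\beta$ under $P$.

Let $x_j$ indicate the sale of lot $j$. The martingale property and the positivity of the price give
$$\mathbb EG_r=H\,\mathbb E\sum_j\gamma^{jn}q_jx_jp_{jn}=H\,\mathbb E[p_{Nn}G_c]\le H\beta\,\mathbb Ep_{Nn}=H\beta .\qquad∎$$

### A.7 Proofs of the corollaries

*Corollary 1.* Here $H=1/h$. We have $d(s',s'')\le2KH\|s'-s''\|$ and $\mathbb E\|s'-s''\|^2\le2\nu^2h$. Hence $\sigma\le\sqrt8\,K\nu H$. Apply Theorem 1, noting that $x\mapsto x\sqrt{\ln(2+1/x)}$ is increasing and that $24\sqrt8<68$. ∎

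*Corollary 2.* At time $t$, give each action the probability with which $\pi_F$ would play it when fed the observed states $s_0,\dots,s_t$. This rule is online. On each state sequence, its reward and cost are the expectations of those of $\pi_F$ over the policy's own randomness. Proposition 1 bounds the cost by $\beta$. The states do not depend on the actions, so the expected reward is $F(s,\beta)$, and Theorem 1 applies. ∎
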